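# Certifiable Global Optimality for Nonconvex Matrix Completion without $\ell_{2,\infty}$ Regularization or Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent without $\ell_{2,\infty}$ regularization is known to complete an exactly low-rank matrix from random entries. For general data, the underlying least-squares problem is NP-hard, and zero loss is no longer available as a proof of optimality. We prove a local-to-global principle for arbitrary data and arbitrary masks or weights. Let $\gamma$ be the spectral distance from the weight matrix to the all-ones matrix, and let $a$ be the largest weighted energy of a row or column of the data. A stationary point with Hessian at least $\beta$ and smallest nonzero singular value $\sigma_r$ is the unique minimizer among **all** matrices of rank at most $r$, provided $\sqrt r\,\gamma a\le c\beta^3\sigma_r^2$. This condition can be checked in polynomial time. With one more logarithmic factor, vanilla gradient descent from a trimmed spectral initialization converges linearly to that point. The threshold is sharp up to a constant: if $c$ is replaced by a large constant, the problem becomes NP-hard to approximate, already for $r=1$ and $\beta=1/2$. Randomly sampled noisy low-rank matrices pass the test at sampling rate $O(\kappa^4\mu^2r^2\log^2n/n)$.

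## 1 Introduction

Low-rank models are fitted to incomplete tables in collaborative filtering, factor analysis and computer vision. Given data $A\in\mathbb R^{n_1\times n_2}$ and nonnegative weights $W=(w_{ij})$, the basic fitting problem is

$$
\min_{\operatorname{rank}Z\le r}\ L(Z):=\sum_{i,j}w_{ij}(Z_{ij}-A_{ij})^2. \tag{1.1}
$$

In matrix completion, $w_{ij}=1/p$ on the observed set $\Omega$ and $w_{ij}=0$ elsewhere, where $p$ is the sampling rate. When all weights are equal, the Eckart–Young theorem solves (1.1). Otherwise there can be spurious local minima [SJ03], and the problem is NP-hard even for $r=1$ [GG11].

Most of the theory avoids this difficulty by positing an incoherent low-rank matrix and a random mask [CR09]. Early analyses of factored gradient descent also kept the rows of the factors small by a penalty or a projection [KMO10, ZL16]. Ma, Wang, Chi and Chen [MWCC17] removed this device for positive semidefinite matrices by a leave-one-out argument. Chen, Liu and Li [CLL19] did so for rectangular matrices of bounded aspect ratio, at sampling rate $O(\kappa^{14}\mu^2r^2\log n/n)$. Here $\mu$ is the incoherence parameter and $\kappa$ is the condition number.

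In [CLL19] the data have rank exactly $r$, so a vanishing loss proves optimality. With noise, results such as [MWCC17] bound the distance to the planted matrix under assumptions that the user cannot verify. They do not show that (1.1) has been solved. The difficulty is that implicit regularization controls the iterates but says nothing about their competitors. A competitor may have enormous rows of which the mask sees very little.

This leaves three questions. Can one tell, from the data and the output alone, that the output solves (1.1)? Does gradient descent find the solution when nothing is random? Where does the tractable regime end?

### 1.1 Our contributions

The answers depend on two computable numbers. With $J$ the all-ones matrix, let $\gamma>0$ and $a$ satisfy

$$
\gamma\ge\|W-J\|,\qquad a=\max\Big\{\max_i\sum_jw_{ij}A_{ij}^2,\ \max_j\sum_iw_{ij}A_{ij}^2\Big\}. \tag{1.2}
$$

Fix the rank and a lower bound on the Hessian, and let $\sigma_r$ be the $r$-th singular value of a local minimizer.

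- If $\gamma a/\sigma_r^2$ is below a constant, the local minimizer is the unique global minimizer (Theorem 2.1). No low-rank model, incoherence or randomness is assumed.
- Gradient descent finds this point (Theorem 2.2). If the ratio is smaller by a logarithmic factor, no projection is needed after initialization. The proof is deterministic and covers all iterations.
- If the ratio is only below a larger constant, the conclusion fails and (1.1) is NP-hard to approximate (Theorem 2.3). This holds on sparse masks whose spectral gap is of optimal order.
- Randomly sampled noisy low-rank matrices lie in the tractable regime (Theorem 2.4).

For example, take a $d$-regular Ramanujan mask on an $n\times n$ table with $|A_{ij}|\le1$. The condition becomes $\sigma_r\ge Cn\,d^{-1/4}$, and $d$ may be a constant.

The main technical step is a rescaling of the competitor. Every rank-$r$ matrix can be moved into an $\ell_{2,\infty}$ ball by shrinking some of its rows and columns. Each shrunk row or column raises the loss by at most $a$. It also lands on the boundary of the ball, far from the local minimizer. Quadratic growth inside the ball therefore pays for all the shrinking.

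### 1.2 Other related work

For exactly low-rank data and random masks, nonconvex methods now reach sample sizes linear in the rank [CLY26, Har26], and unregularized gradient descent has been analyzed from small initialization [MF24]. We do not improve the best rates for noiseless recovery.

The landscape results of [GLM16, GJZ17, CL19] use a row penalty and a random mask. For inexact data they bound the error of local minima. The work [CCFMY20] links nonconvex iterates to the optimum of a nuclear-norm penalized program, which differs from (1.1). Deterministic recovery under a spectral gap is studied in [BJ14, LLR16], and we use their spectral lemma, as [CLL19] does.

The closest global optimality theorems assume restricted strong convexity over all low-rank matrices [HLB20, UV20]. That assumption fails as soon as one weight is zero. Other routes to optimality use semidefinite relaxations for noiseless rank-one data [CD21] or branch and bound [BCLP23]. We know of no earlier criterion of the kind in Theorem 2.1 for sparse masks and arbitrary data.

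Our rescaling is related to the coherence-reducing row weights of [CLM+15] and to the removal of heavy rows and columns in [KLL+23].

### 1.3 Notations

A *line* is a row or a column. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $F_l$ for the $l$-th row of $F$, $\|F\|_{2,\infty}=\max_l\|F_l\|$, and $\circ$ for the entrywise product. Set

$$
\langle S,T\rangle_w=\sum_{i,j}w_{ij}S_{ij}T_{ij},\qquad \|S\|_w^2=\langle S,S\rangle_w,\qquad \mathcal D(S,T)=\langle S,T\rangle_w-\langle S,T\rangle .
$$

The largest line sum of $W$ is $\omega$, and $\ell=\log(n_1+n_2)$, where $n_1+n_2\ge3$. For $U$ with orthonormal columns, $P_U^\perp=I-UU^\top$.

Let $Z$ have rank $r$, and let $u_i,v_j$ be the rows of its singular vector matrices. Its *line Gram matrices* are $\sum_jw_{ij}v_jv_j^\top$ for each $i$ and $\sum_iw_{ij}u_iu_i^\top$ for each $j$. Their largest spectral distance from $I$ is denoted by $\iota(Z)$.

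The absolute constant $c_0>0$ is fixed and sufficiently small. The absolute constant $C$ may change between occurrences. In Sections 3 and 4 it does not depend on $c_0$.

## 2 Algorithm and Main Results

### 2.1 Gradient descent and spectral initialization

For $F=\begin{bmatrix}X\\Y\end{bmatrix}$ with $r$ columns, put $B(F)=X^\top X-Y^\top Y$, and call $F$ *balanced* if $B(F)=0$. We use the objective of [ZL16, CLL19],

$$
f(F)=\tfrac12L(XY^\top)+\tfrac18\|B(F)\|_F^2 .
$$

Vanilla gradient descent is

$$
\begin{aligned}
X^{t+1}&=X^t-\eta\,[W\circ(X^tY^{t\top}-A)]\,Y^t-\tfrac\eta2X^tB(F^t),\\
Y^{t+1}&=Y^t-\eta\,[W\circ(X^tY^{t\top}-A)]^\top X^t+\tfrac\eta2Y^tB(F^t).
\end{aligned} \tag{2.1}
$$

To initialize, fix $\beta\in(0,1]$ and take balanced factors of a best rank-$r$ approximation $Z^0$ of $W\circ A$. Then *trim* them: shrink every row whose squared norm exceeds $2a/(\beta\sigma_r(Z^0))$ to that squared norm. The result is $F^0$.

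### 2.2 Main results

Let $\hat M=U\Sigma V^\top$ have rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r>0$. Put

$$
\hat X=U\Sigma^{1/2},\qquad \hat Y=V\Sigma^{1/2},\qquad \hat F=\begin{bmatrix}\hat X\\ \hat Y\end{bmatrix},\qquad R=W\circ(A-\hat M).
$$

We call $\hat M$ *stationary* if $RV=0$ and $R^\top U=0$. We call it *$\beta$-stable*, for $\beta\in(0,1]$, if it is stationary and

$$
\|T\|_w^2-2\langle R,PQ^\top\rangle\ \ge\ \beta\|T\|_F^2\quad\text{for all }P,Q,\text{ where }T=P\hat Y^\top+\hat XQ^\top. \tag{2.2}
$$

The left side is the Hessian of $\frac12L(XY^\top)$ in the direction $(P,Q)$. Every local minimizer of rank $r$ satisfies (2.2) with $\beta=0$.

Finally, let $\chi=1$ if $\iota(\hat M)\|\hat M\|_F\le c_0\beta^2\sigma_r$, and let $\chi=\sqrt r$ otherwise.

**Theorem 2.1 (Local to global).** *Let $A$ and $W\ge0$ be arbitrary. Suppose that $\hat M$ is $\beta$-stable and*

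$$
a\ \le\ a_*:=\frac{c_0\beta^3\sigma_r^2}{\chi\gamma}. \tag{2.3}
$$

*Then every $Z$ of rank at most $r$ satisfies*

$$
L(Z)-L(\hat M)\ \ge\ \min\Big\{\frac\beta4\|Z-\hat M\|_F^2,\ a_*\Big\}.
$$

*In particular, $\hat M$ is the unique solution of (1.1).*

When $W=J$, one may let $\gamma\to0$ and take $\beta=1-\|R\|/\sigma_r$. The statement then reduces to the Eckart–Young criterion $\|R\|<\sigma_r$.

For the next result, write $\operatorname{dist}(F)=\min_{O\in\mathsf O(r)}\|FO-\hat F\|_F$.

**Theorem 2.2 (Gradient descent).** *Assume the hypotheses of Theorem 2.1, and let*

$$
0<\eta\le c_0\beta\sigma_r\Big(\sigma_1+\frac{\omega a\ell}{\beta\sigma_r}\Big)^{-2}.
$$

*If also $\gamma a\ell\le c_0\beta^2\sigma_r^2$, the iterates (2.1) satisfy*

$$
\operatorname{dist}^2(F^t)\le(1-\eta\beta\sigma_r/6)^t\,\sigma_r\qquad\text{for all }t\ge0.
$$

*Without this extra condition, the same bound holds if the trimming is repeated after each step.*

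**Theorem 2.3 (Hardness above the threshold).** *There are absolute constants $C_H,\varepsilon_H,d_0>0$ with the following property. Fix $d\ge d_0$ such that $d-1$ is a prime congruent to $1$ modulo $4$. Consider $n\times n$ completion instances with $r=1$ and $p=d/n$ in which:*

- *every line has between $3d/4$ and $5d/4$ observed entries;*
- *$\|W-J\|\le\gamma\le15n/\sqrt d$;*
- *the matrix $J$ is $\frac12$-stable, and $\gamma a\le C_H\,\sigma_1^2(J)$.*

*It is NP-hard to distinguish the instances in which $J$ is the unique solution of (1.1) from those in which some rank-one $Z$ has $L(Z)\le(1-\varepsilon_H)L(J)$.*

**Theorem 2.4 (Random data).** *Let $A=M+E$, where $M$ is a fixed rank-$r$ matrix whose singular vector matrices have squared row norms at most $\mu r/n_1$ and $\mu r/n_2$. Let $E$ have i.i.d. centered entries of sub-Gaussian norm at most $\sigma_E$. Observe each entry with probability $p$, independently of the others and of $E$. Put $n=\max(n_1,n_2)$ and suppose that*

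$$
a_0\sqrt{n/p}\,\log n\le c\,\sigma_r^2(M),\qquad a_0:=\frac{\mu r\sigma_1^2(M)}{\min(n_1,n_2)}+\sigma_E^2n, \tag{2.4}
$$

*for a small absolute constant $c$. With probability at least $1-Cn^{-3}$, there is a $\frac12$-stable $\hat M$ that satisfies (2.3) and the extra condition of Theorem 2.2. Moreover, $\|\hat M-M\|_F\le C\sigma_E\sqrt{rn/p}$.*

For $n_1\asymp n_2$, condition (2.4) reads

$$
p\gtrsim\frac{\kappa^4\mu^2r^2\log^2n}{n},\qquad \sigma_E\sqrt{n/p}\lesssim\frac{\sigma_r(M)}{(np)^{1/4}\sqrt{\log n}}.
$$

**Checking the certificate.** Conditions (2.2) and (2.3) require only eigenvalue computations of polynomial size. Exact stationarity is not needed. Given a rank-$r$ iterate $Z_0$, let $T_0$ minimize $\|A-Z_0-T\|_w$ over the tangent space at $Z_0$. This is a linear least-squares problem, and $Z_0$ is exactly stationary for the data $A-T_0$. If it passes the test for those data, the triangle inequality gives

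$$
\inf_{\operatorname{rank}Z\le r}\sqrt{L(Z)}\ \ge\ \sqrt{L(Z_0)}-2\|T_0\|_w .
$$

## 3 The Rescaled Competitor and the Roadmap of Proof

This section states five lemmas and deduces Theorems 2.1 and 2.2. The lemmas are proved in Section 4, and Theorems 2.3 and 2.4 in the appendices.

### 3.1 Rescaling into an $\ell_{2,\infty}$ ball

**Lemma 3.1.** *Let $\operatorname{rank}Z\le r$ and $\tau>0$. There are diagonal matrices $D_1,D_2$ with diagonal entries in $(0,1]$, and balanced factors $F$ of $Z'=D_1ZD_2$, such that $\|F_l\|^2\le\tau$ for every $l$. Equality holds whenever the corresponding diagonal entry is less than $1$. If there are $s$ such entries, then $L(Z)\ge L(Z')-sa$.*

### 3.2 Consequences of a positive Hessian

For the rest of this section, assume the hypotheses of Theorem 2.1. By scaling $A$, $F$ and $\eta$, take $\sigma_r=1$. Define

$$
\tau=\frac{48a_*}{\beta}=\frac{48c_0\beta^2}{\chi\gamma},\qquad \Gamma(F)=\|XY^\top-\hat M\|_F^2+\tfrac14\|B(F)\|_F^2 .
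$$

Lemma 4.2 below gives $\operatorname{dist}^2(F)\le3\Gamma(F)$ for every $F$.

**Lemma 3.2.** *We have $\|\hat F\|_{2,\infty}^2\le a/\beta$ and $\|R\|\le1-3\beta/4$.*

**Lemma 3.3.** *If $F$ is balanced and $\|F\|_{2,\infty}^2\le\tau$, then $Z=XY^\top$ satisfies $L(Z)-L(\hat M)\ge\frac\beta2\|Z-\hat M\|_F^2$.*

### 3.3 Analysis of the initialization and of one step

**Lemma 3.4.** *The trimming level lies in $[a/\beta,4a/\beta]$, and trimming never increases $\operatorname{dist}$. Moreover, $\operatorname{dist}(F^0)\le14c_0\beta$.*

**Lemma 3.5.** *Let $a/\beta\le b^2\le30a\ell/\beta$ and $\gamma b^2\le30c_0\beta$, and let $\eta$ be as in Theorem 2.2. Suppose that $\|F\|_{2,\infty}\le b$ and $\operatorname{dist}(F)\le14c_0\beta$. Then $F^+=F-\eta\nabla f(F)$ satisfies*

$$
\operatorname{dist}^2(F^+)\le\operatorname{dist}^2(F)-\tfrac12\eta\beta\,\Gamma(F), \tag{3.1}
$$

$$
\|F_l^+\|^2\le e^{\eta\|B(F)\|}\big(\|F_l\|^2+\eta a\big)\quad\text{for every }l. \tag{3.2}
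$$

### 3.4 Proof of the main theorems

*Proof of Theorem 2.1.* Apply Lemma 3.1 to $Z$, and put $\delta=\|Z'-\hat M\|_F$. Exactly $s$ lines were shrunk, and the corresponding rows of $F$ have norm $\sqrt\tau$. By Lemma 3.2, every row of $\hat F$ has norm at most $\sqrt\tau/2$. Hence

$$
s\tau/4\le\operatorname{dist}^2(F)\le3\delta^2,
$$

which means $sa_*\le\beta\delta^2/4$. Lemmas 3.1 and 3.3 now give

$$
L(Z)-L(\hat M)\ \ge\ \frac\beta2\delta^2-sa\ \ge\ \frac\beta4\|Z'-\hat M\|_F^2\ \ge\ sa_*. \tag{3.3}
$$

If $s=0$, then $Z'=Z$. Otherwise the right side is at least $a_*$. ∎

*Proof of Theorem 2.2.* Write $d_t=\operatorname{dist}(F^t)$ and $B_t=B(F^t)$. Whenever (3.1) applies,

$$
d_{t+1}^2\le(1-\eta\beta/6)\,d_t^2,\qquad \eta\|B_t\|^2\le\frac8\beta(d_t^2-d_{t+1}^2). \tag{3.4}
$$

With repeated trimming, Lemma 3.5 applies at every step with $b^2=4a/\beta$, and the claim follows.

For the vanilla iteration, take $b^2=30a\ell/\beta$. We show by induction that $\|F^t\|_{2,\infty}\le b$. Suppose this holds at all times before $t$, so that (3.4) holds at those times. Divide them into blocks of length $m=\lceil12/(\eta\beta)\rceil\le13/(\eta\beta)$. At the start of block $j\ge0$, the distance is at most $e^{-j}d_0$. Cauchy–Schwarz on each block gives

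$$
\sum_{k<t}\eta\|B_k\|\le\sum_{j\ge0}\sqrt{8m\eta/\beta}\;e^{-j}d_0\le17d_0/\beta\le1 .
$$

If $\eta t\le6\ell/\beta$, then (3.2) yields

$$
\|F^t\|_{2,\infty}^2\le e\,(4a/\beta+\eta ta)\le b^2.
$$

If $\eta t>6\ell/\beta$, then

$$
d_t^2\le\frac1{n_1+n_2}\le\|\hat F\|_{2,\infty}^2\le a/\beta,
$$

so $\|F^t\|_{2,\infty}^2\le4a/\beta\le b^2$. This completes the induction, and (3.4) holds for all $t$. ∎

## 4 Proofs of Lemmas 3.1–3.5

### 4.1 Key lemmas

The first lemma is from [BJ14, LLR16, CL19].

**Lemma 4.1.** *For matrices of compatible sizes,*

$$
|\mathcal D(PQ^\top,P'Q'^\top)|\le\gamma\Big(\sum_i\|P_i\|^2\|P_i'\|^2\Big)^{1/2}\Big(\sum_j\|Q_j\|^2\|Q'_j\|^2\Big)^{1/2}.
$$

*Consequently, $\|(W-J)\circ(PQ^\top)\|\le\gamma\|P\|_{2,\infty}\|Q\|_{2,\infty}$.*

*Proof.* The matrix $(PQ^\top)\circ(P'Q'^\top)$ has factors with rows $P_i\otimes P_i'$ and $Q_j\otimes Q_j'$. Its nuclear norm is at most the product of their Frobenius norms. For the second claim, take $P'$ and $Q'$ to be unit vectors. ∎

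The next lemma uses no property of $W$. Its first inequality follows the calculation in [TBS+16, GJZ17].

**Lemma 4.2.** *Let $\sigma_r=1$. Rotate $F$ so that $\Xi=F-\hat F$ has Frobenius norm $\operatorname{dist}(F)$. Then*

$$
\|\Xi\|_F^2\le\|\Xi\Sigma^{1/2}\|_F^2\le3\Gamma(F). \tag{4.1}
$$

*If $NV=0$ and $N^\top U=0$, then*

$$
2|\langle N,XY^\top\rangle|\le\|N\|\,\Gamma(F). \tag{4.2}
$$

*Proof.* Write $2\begin{bmatrix}0&\hat M\\ \hat M^\top&0\end{bmatrix}=S_+-S_-$ in terms of its positive and negative parts. Then $S_+=\hat F\hat F^\top$. Expanding in blocks gives

$$
4\Gamma(F)=\|FF^\top-S_++S_-\|_F^2-\|S_-\|_F^2\ \ge\ \|FF^\top-S_+\|_F^2. \tag{4.3}
$$

The optimal rotation makes $\hat F^\top F$ symmetric and positive semidefinite. With $H=\Xi^\top\Xi$, the right side of (4.3) equals

$$
\|\sqrt2\,\hat F^\top\Xi+H\|_F^2+(4-2\sqrt2)\langle\hat F^\top F,H\rangle+(2\sqrt2-2)\langle\hat F^\top\hat F,H\rangle .
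$$

The first two terms are nonnegative, and $\hat F^\top\hat F=2\Sigma$. This proves (4.1).

Let $\Pi=\operatorname{diag}(P_U^\perp,P_V^\perp)$. The nonzero eigenvalues of $S_+$ are at least $2$. Thus $S_+$ is a best positive semidefinite rank-$r$ approximation of $S_+-S_-+2\Pi$. Comparing it with $FF^\top$ and using (4.3) gives $\|\Pi F\|_F^2\le\Gamma(F)$. Finally,

$$
2|\langle N,XY^\top\rangle|\le2\|N\|\,\|P_U^\perp X\|_F\|P_V^\perp Y\|_F\le\|N\|\,\|\Pi F\|_F^2.\qquad∎
$$

The last lemma is used in the appendices to verify stability.

**Lemma 4.3.** *Let $\hat M$ be stationary, with $\|U\|_{2,\infty}^2,\|V\|_{2,\infty}^2\le\nu$. If $\iota(\hat M)\le\frac14$, $\gamma\nu\le\frac18$ and $\|R\|\le\sigma_r/8$, then $\hat M$ is $\frac12$-stable.*

*Proof.* Write $T=SV^\top+US'^\top$ with $V^\top S'=0$, so the two terms are orthogonal. The line Gram matrices control their weighted norms, and Lemma 4.1 controls the cross term. Thus $\|T\|_w^2\ge(\frac34-\gamma\nu)\|T\|_F^2$. Also,

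$$
2|\langle R,PQ^\top\rangle|\le\|R\|\big(\|P_U^\perp P\|_F^2+\|P_V^\perp Q\|_F^2\big)\le\frac{\|R\|}{\sigma_r}\|T\|_F^2.\qquad∎
$$

### 4.2 Proof of Lemma 3.1

Minimize

$$
\|D_1ZD_2\|_*-\tau\log\det D_1-\tau\log\det D_2
$$

over diagonal matrices with diagonal entries in $(0,1]$. A minimizer exists, because the function tends to infinity when any diagonal entry tends to zero. Take balanced factors $F$ of $Z'$, so that $\|Z'\|_*=\frac12\|F\|_F^2$.

Multiplying the $l$-th diagonal entry by $t$ corresponds to multiplying $F_l$ by $t$. The nuclear norm is at most half the squared Frobenius norm of any stacked factors. Minimality therefore gives

$$
\tfrac12(t^2-1)\|F_l\|^2-\tau\log t\ge0
$$

for every admissible $t$. Values just below $1$ are always admissible, so $\|F_l\|^2\le\tau$. If the diagonal entry is less than $1$, values just above $1$ are admissible too, and equality follows.

For $t\in[0,1]$, convexity gives $(tz-A_{ij})^2\le(z-A_{ij})^2+A_{ij}^2$. The matrices $Z$ and $Z'$ differ only on $s$ lines, so $L(Z')\le L(Z)+sa$. ∎

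### 4.3 Proof of Lemma 3.2

Put $E=A-\hat M$. By stationarity, $E$ and $\hat M$ are orthogonal on every line for the weighted inner product. Both therefore have weighted energy at most $a$ on every line. Apply (2.2) with $Q=0$ and with $P$ consisting of the $i$-th row of $\hat X$ alone. This gives

$$
a\ge\sum_jw_{ij}\hat M_{ij}^2\ge\beta\|\hat M_i\|^2\ge\beta\|\hat X_i\|^2.
$$

Columns are symmetric. This proves the first claim. Write $\nu=a/\beta$.

For the second claim, we split coordinates into light and heavy ones, as in [FKS89]. Assume $R\ne0$, and let $x,y$ be its leading unit singular vectors. Let $u,v$ be the last columns of $\hat X,\hat Y$. They are unit vectors with squared entries at most $\nu$, and $x\perp u$, $y\perp v$.

Write $x=x'+x''$, where $x''$ keeps the coordinates with $x_i^2>1/\gamma$. Its support $S$ has size at most $\gamma$. Split $y$ in the same way.

Apply (2.2) with $P=x'e_r^\top$ and $Q=y'e_r^\top$, so that $T=x'v^\top+uy'^\top$. We have $|\langle x',u\rangle|=|\langle x'',u\rangle|\le\sqrt{\gamma\nu}$, and likewise for $y'$. Hence $\|T\|_F^2\le2+2\gamma\nu$. Lemma 4.1 gives $\mathcal D(T,T)\le2\sqrt{\gamma\nu}+2\gamma\nu$. Therefore

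$$
x'^\top Ry'\le1-\beta+2\gamma\nu+\sqrt{\gamma\nu}.
$$

For the other terms, use Cauchy–Schwarz and $\|W-J\|\le\gamma$:

$$
(x''^\top Ry')^2\le\Big(\sum_{i,j}w_{ij}E_{ij}^2x_i^2\Big)\Big(\sum_{i\in S,\,j}w_{ij}y_j'^2\Big)\le a\big(|S|+\sqrt{\gamma|S|}\big)\le2\gamma a,
$$

$$
(x''^\top Ry'')^2\le\Big(\sum_{i,j}w_{ij}E_{ij}^2|x_iy_j|\Big)\Big(\sum_{i,j}w_{ij}|x_i''y_j''|\Big)\le a\big(\|x''\|_1\|y''\|_1+\gamma\big)\le2\gamma a.
$$

The term $x'^\top Ry''$ is symmetric to the first of these. Since $\gamma a\le\gamma\nu\le c_0\beta^2$, we get $\|R\|\le1-\beta+C\sqrt{c_0}\,\beta\le1-3\beta/4$. ∎

### 4.4 Proof of Lemma 3.3

Rotate $F$ as in Lemma 4.2, and let $P,Q$ be the blocks of $\Xi$. Put

$$
T=P\hat Y^\top+\hat XQ^\top,\qquad K=PQ^\top,\qquad \Delta=Z-\hat M=T+K,\qquad \delta=\|\Delta\|_F .
$$

Since $F$ is balanced, $\Gamma(F)=\delta^2$. By stationarity,

$$
L(Z)-L(\hat M)=\|T+K\|_w^2-2\langle R,K\rangle,\qquad\langle R,K\rangle=\langle R,Z\rangle .
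$$

All rows of $\hat F$ and $\Xi$ have squared norm at most $4\tau$. Lemma 4.1 therefore gives

$$
|\mathcal D(P\hat Y^\top,\hat XQ^\top)|+|\mathcal D(T,K)|+|\mathcal D(K,K)|\le C\gamma\tau\|\Xi\|_F^2. \tag{4.4}
$$

By (4.1), this is at most $Cc_0\beta\delta^2$.

*Case $\delta\le\beta/16$.* By (2.2) and (4.4),

$$
\begin{aligned}
L(Z)-L(\hat M)&\ge\beta\|T\|_F^2+2\langle T,K\rangle+\|K\|_F^2-Cc_0\beta\delta^2\\
&=\beta\delta^2+(1-\beta)\big(2\langle\Delta,K\rangle-\|K\|_F^2\big)-Cc_0\beta\delta^2.
\end{aligned}
$$

Since $\|K\|_F\le\frac32\delta^2$, this is at least $(\frac34-Cc_0)\beta\delta^2$.

*Case $\delta>\beta/16$.* Two terms of $\mathcal D(\Delta,\Delta)$ are not covered by (4.4). Let

$$
g=|\mathcal D(P\hat Y^\top,P\hat Y^\top)|+|\mathcal D(\hat XQ^\top,\hat XQ^\top)|.
$$

If $\iota(\hat M)\|\hat M\|_F\le c_0\beta^2$, then

$$
g\le\iota(\hat M)\|\Xi\Sigma^{1/2}\|_F^2\le3c_0\beta\delta^2.
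$$

Otherwise $\chi=\sqrt r$. Write one copy of $P\hat Y^\top$ as $(P\Sigma^{1/2})V^\top$. Lemma 4.1 bounds the first term of $g$ by

$$
\gamma\|P\|_{2,\infty}\|P\Sigma^{1/2}\|_F\|\hat Y\|_{2,\infty}\|V\|_F\le C\gamma\tau\sqrt r\,\delta\le Cc_0\beta^2\delta\le Cc_0\beta\delta^2 .
$$

The second term is symmetric. In both situations, (4.2) and Lemma 3.2 yield

$$
L(Z)-L(\hat M)\ge\delta^2-(1-3\beta/4)\delta^2-Cc_0\beta\delta^2=(\tfrac34-Cc_0)\beta\delta^2 .
$$

Taking $c_0$ small proves the lemma. ∎

### 4.5 Proof of Lemma 3.4

We have $W\circ A=\hat M+R+G$, where $G=(W-J)\circ\hat M$. Lemmas 4.1 and 3.2 give $\|G\|\le\gamma a/\beta\le c_0\beta^2/\chi$.

The $i$-th row of $GV$ is $(\sum_jw_{ij}v_jv_j^\top-I)\Sigma u_i$, and similarly for $G^\top U$. With $G^\perp=P_U^\perp GP_V^\perp$, it follows that

$$
\|G-G^\perp\|_F\le2\min\big\{\sqrt r\,\|G\|,\ \iota(\hat M)\|\hat M\|_F\big\}\le2c_0\beta^2 .
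$$

Let $\delta=\|Z^0-\hat M\|_F$. The optimality of $Z^0$ and (4.2) imply

$$
\delta^2\le2\langle R+G,Z^0-\hat M\rangle\le\|R+G^\perp\|\delta^2+4c_0\beta^2\delta\le(1-\beta/2)\delta^2+4c_0\beta^2\delta .
$$

Thus $\delta\le8c_0\beta$ and $\sigma_r(Z^0)\in[\frac12,2]$, which gives the range of the trimming level. Trimming is the projection onto a convex set containing every rotation of $\hat F$, so it cannot increase $\operatorname{dist}$. By (4.1), $\operatorname{dist}(F^0)\le\sqrt3\,\delta\le14c_0\beta$. ∎

### 4.6 Proof of Lemma 3.5

The iteration commutes with rotations, so we may use $\Xi,P,Q,T,K,\Delta$ as in Section 4.4. Write $B=B(F)$, $\Gamma=\Gamma(F)$ and $\xi=\|\Xi\|_F$. Differentiating gives

$$
\langle\nabla f(F),\Xi\rangle=\|T\|_w^2-2\langle R,K\rangle+3\langle T,K\rangle_w+2\|K\|_w^2+\tfrac14\langle B,B+P^\top P-Q^\top Q\rangle .
$$

By (4.1), both $\|K\|_F$ and $\|P^\top P-Q^\top Q\|_F$ are at most $2\xi\sqrt\Gamma$. Inequality (4.4) holds with $b^2$ in place of $\tau$. Using (2.2) and $T=\Delta-K$, we obtain

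$$
\langle\nabla f(F),\Xi\rangle\ge(\beta-C\xi-C\gamma b^2)\Gamma\ge\tfrac12\beta\Gamma .
$$

Next, $\nabla_Xf=(W\circ\Delta)Y-RQ+\frac12XB$. Cauchy–Schwarz on each row gives $\|(W\circ\Delta)Y\|_F^2\le\omega b^2\|\Delta\|_w^2$. Since $\Delta=PY^\top+\hat XQ^\top$, we also have $\|\Delta\|_w^2\le2\omega b^2\xi^2$. Furthermore, $\|R\|\le1$ and $\|X\|^2\le4\sigma_1$. The same bounds hold for the other block, so

$$
\eta\|\nabla f(F)\|_F^2\le C\eta(\sigma_1+\omega b^2)^2\,\Gamma\le\tfrac12\beta\Gamma .
$$

Expanding $\|\Xi-\eta\nabla f(F)\|_F^2$ proves (3.1).

For (3.2), we apply to each row the standard potential inequality for least-squares gradient steps [CLW96]. Let $g_i=\sum_jw_{ij}(Z_{ij}-A_{ij})Y_j$. Since $\eta\omega b^2\le1$, we have $\eta\|g_i\|^2\le\sum_jw_{ij}(Z_{ij}-A_{ij})^2$. Hence

$$
\|X_i-\eta g_i\|^2\le\|X_i\|^2+\eta\sum_jw_{ij}(A_{ij}^2-Z_{ij}^2)\le\|X_i\|^2+\eta a .
$$

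The balancing term adds at most $\frac\eta2\|B\|\|X_i\|$ to the norm. This proves (3.2) for the rows of $X$, and the rows of $Y$ are symmetric. ∎

## 5 Discussion

The ratio $\gamma a/\sigma_r^2$ determines when a well-conditioned local minimum of (1.1) must be global. Below a constant, local optimality proves global optimality, and gradient descent finds the solution. Above a larger constant, deciding optimality is NP-hard. In the first regime, the rescaling lemma shows that leaving the $\ell_{2,\infty}$ ball can never lower the loss, which explains why that constraint can be dropped.

Our hardness result establishes sharpness in this ratio for $r=1$ and $\beta=1/2$. We do not claim that the factors $\sqrt r$ and $\beta^3$ are optimal. We have also not determined whether vanilla gradient descent needs the initial trimming or the extra logarithm. Finally, the noise allowed in Theorem 2.4 is below the spectral scale $\sigma_E\sqrt{n/p}\asymp\sigma_r$ by a factor $(np)^{1/4}\sqrt{\log n}$. This factor is polylogarithmic when $np$ is. For denser masks, a better certificate would have to use more about the residual than its line energies.

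## A Proof of Theorem 2.3

Let $\alpha(G)$ be the independence number of a graph $G$, and let $N_G$ be its adjacency matrix plus the identity. We use three published results.

1. For every $\varepsilon>0$ there is $D$ such that the following is NP-hard: given $t$ and a graph $G$ of maximum degree at most $D$, distinguish $\alpha(G)\ge t$ from $\alpha(G)\le\varepsilon t$ [AFWZ95].
2. For every $z\ge0$, we have $z^\top N_Gz\ge(\sum_vz_v)^2/\alpha(G)$ [MS65].
3. Let $d$ be as in the theorem, let $q\equiv1\pmod4$ be a large prime, and put $n=q(q^2-1)/2$. One can construct in polynomial time an $n\times n$ zero-one matrix $\Omega_0$ with line sums $d$ and $\|\Omega_0-(d/n)J\|\le2\sqrt d$ [LPS88].

Fix $\varepsilon=10^{-12}$ and the corresponding $D$. Throughout, $d$ is sufficiently large in terms of $D$ and $c_0$.

### A.1 The construction

Given $(G,t)$, choose $n$ of polynomial size so that $k=\lceil2n/\sqrt d\rceil\le3n/\sqrt d$ is at least the number of vertices. By taking disjoint copies of $G$ and scaling $t$, assume that $G$ has $m\in[k/2,k]$ vertices. We may also assume $t\ge m/(D+1)$, since $\alpha(G)\ge m/(D+1)$ always holds.

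Let $W_0=\Omega_0/p$, so that $\|W_0-J\|\le k$. Choose any $4k$ rows and $4k$ columns. Since $4k\le n/8$, at most $k^2\cdot4k/(n/8)^2\le2k$ rows have weight above $n/4$ on the chosen columns. The same bound holds with rows and columns exchanged. We can thus keep $2m$ rows and $2m$ columns so that every line of their common block has weight at most $n/4$.

Obtain $W$ from $W_0$ by replacing this block with

$$
\frac1p\,N_G\otimes\begin{bmatrix}1&1\\1&1\end{bmatrix}.
$$

The removed block has spectral norm at most $3k$. The inserted block has spectral norm and line sums at most $2(D+1)/p\le k$. Hence $\|W-J\|\le\gamma:=5k$, and all line sums of $W$ lie in $[3n/4,5n/4]$.

Let $A=J+E$, where $E$ vanishes outside the block and on the block equals

$$
h\,I_m\otimes\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.
$$

Each line of $E$ has weighted energy at most $e_0:=2h^2/p$. Choose $h$ to be a power of two with $2n^2/t\le e_0\le8n^2/t$. Then $e_0\le16(D+1)n^2/k$.

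The residual at $J$ is $R=W\circ E$. It has zero line sums, and $\|R\|^2=2e_0/p$. Consequently,

$$
\gamma a\le\gamma(2n+e_0)\le C_Hn^2,\qquad \frac{\|R\|^2}{n^2}+\frac{\gamma^2e_0}{n^3}\le\frac{C(D+1)}{\sqrt d}. \tag{A.1}
$$

Lemma 4.3, with $\nu=1/n$ and $\sigma_r=n$, shows that $J$ is $\frac12$-stable. For any $Z$, put $\mathcal Q=\|Z-J\|_w^2$. Then

$$
L(Z)-L(J)=\mathcal Q-2\langle E,Z\rangle_w,\qquad L(J)=2me_0\le16(D+1)n^2. \tag{A.2}
$$

### A.2 The case $\alpha(G)\ge t$

Let $x$ equal $(1,-1)$ on the row pairs of a maximum independent set, and zero elsewhere. Define $y$ in the same way on the columns. On the observed entries, $Z=hxy^\top$ agrees with $\alpha(G)$ of the diagonal blocks of $E$ and vanishes elsewhere. Therefore

$$
L(Z)=\|J\|_w^2+2e_0(m-\alpha(G))\le L(J)-2n^2.
$$

This gives the required gap, with $\varepsilon_H=1/(8(D+1))$.

### A.3 The case $\alpha(G)\le\varepsilon t$

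Let $Z=xy^\top\ne J$. By (A.2), we must show that $2\langle E,Z\rangle_w<\mathcal Q$.

*Suppose first that $\mathcal Q>10^{-4}n^2$.* Let $\xi_v$ and $\zeta_v$ be the norms of $x$ and $y$ on the pairs belonging to vertex $v$, and put $z_v=\xi_v\zeta_v$. Then

$$
|\langle E,Z\rangle_w|\le\frac{2h}p\sum_vz_v,\qquad \|Z\|_w^2\ge\frac1p\sum_{u,v}(N_G)_{uv}\xi_u^2\zeta_v^2\ge\frac1pz^\top N_Gz .
$$

By the second quoted result,

$$
\langle E,Z\rangle_w^2\le2e_0\alpha(G)\|Z\|_w^2\le16\varepsilon n^2\|Z\|_w^2.
$$

We also have $n\le100\sqrt{\mathcal Q}$ and $\|Z\|_w\le\sqrt{\mathcal Q}+\sqrt2\,n\le143\sqrt{\mathcal Q}$. These bounds give $2\langle E,Z\rangle_w<\mathcal Q$.

*Suppose now that $\mathcal Q\le10^{-4}n^2$.* Consider the same weights with the noiseless data $J$. For these data, $J$ is $\frac12$-stable, and $a_*=c_0n^2/(8\gamma)\ge2n$ exceeds every line energy. Theorem 2.1 shows that $\mathcal Q>0$. By (3.3), deleting at most $\mathcal Q/n$ lines leaves a block $I\times I'$ with

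$$
\|(Z-J)_{I\times I'}\|_F^2\le8\mathcal Q.
$$

The mean of $y$ on $I'$ is nonzero, since otherwise this squared norm would be at least $n^2/4$. Rescale $x$ and $y$ so that the mean is $1$. An orthogonal decomposition gives

$$
|I'|\,\|x_I-\mathbf1\|^2+\|x_I\|^2\|y_{I'}-\mathbf1\|^2\le8\mathcal Q .
$$

It follows in turn that $\|x_I-\mathbf1\|^2\le16\mathcal Q/n$, that $\|x_I\|^2\ge n/4$, and that $\|y_{I'}-\mathbf1\|^2\le32\mathcal Q/n$.

Call column $j$ *bad* if $j\notin I'$ or $|y_j-1|>1/2$. There are at most $129\mathcal Q/n\le n/8$ bad columns. Call a row *exceptional* if its weight on bad columns exceeds $n/4$. Since $\|W-J\|\le\gamma$, there are at most $C\gamma^2\mathcal Q/n^3$ exceptional rows.

Every other row has weight at least $n/2$ on columns that are not bad. The identity $(x_i-1)y_j=(Z_{ij}-1)-(y_j-1)$ then gives

$$
\frac n8(x_i-1)^2\le2\sum_{j\text{ not bad}}w_{ij}\big[(Z_{ij}-1)^2+(y_j-1)^2\big].
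$$

Define exceptional columns symmetrically. Obtain $\tilde x,\tilde y$ from $x,y$ by resetting the exceptional coordinates to $1$. Summing the last inequality and its column version yields

$$
\|\tilde x-\mathbf1\|^2+\|\tilde y-\mathbf1\|^2\le C\mathcal Q/n.
$$

Since $R$ has zero line sums, $|\langle R,\tilde x\tilde y^\top\rangle|\le C\|R\|\mathcal Q/n$.

The matrix $Z-\tilde x\tilde y^\top$ is supported on the exceptional lines. There it equals $(Z-J)-(\tilde x-\mathbf1)\mathbf1^\top-\mathbf1(\tilde y-\mathbf1)^\top$, so its squared weighted norm is at most $C\mathcal Q$. On those lines, $E$ has total weighted energy at most $Ce_0\gamma^2\mathcal Q/n^3$. By Cauchy–Schwarz,

$$
|\langle E,Z\rangle_w|\le C\Big(\frac{\|R\|}n+\sqrt{\frac{\gamma^2e_0}{n^3}}\Big)\mathcal Q .
$$

By (A.1), this is less than $\mathcal Q/2$ for large $d$. ∎

## B Proof of Theorem 2.4

We add the noise gradually and apply the leave-one-out idea of [MWCC17, CLL19] to minimizers. In this appendix, $\sigma_r$ and $\kappa$ refer to $M$. Put

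$$
\bar a=Ca_0,\qquad\gamma=C\sqrt{n/p},\qquad\epsilon=\frac{\sqrt{\bar a\log n/p}}{\sigma_r}.
$$

Since $a_0\ge r\kappa^2\sigma_r^2/n$, condition (2.4) implies

$$
r\kappa^2\log n\le c\sqrt{np},\qquad\gamma\bar a\log n\le Cc\,\sigma_r^2,\qquad\epsilon\sqrt r\,\kappa\le Cc. \tag{B.1}
$$

All smallness requirements below follow from (B.1).

### B.1 Preliminaries

Let $\mathcal K$ be the compact set of matrices $Z$ such that $\operatorname{rank}Z\le r$, $\|Z-M\|_F\le\sigma_r/50$, and every line of $Z$ has squared Euclidean norm at most $2\bar a$. It contains $M$, and all its members have rank $r$. Their singular vector matrices have squared row norms at most $3\bar a/\sigma_r^2$. Their balanced factors have squared row norms at most $3\bar a/\sigma_r$.

For $0\le k\le n$, let $L_k$ be the loss for the data $M+(k/n)E$. For each line $l$, let $Z_k^{(l)}$ be a measurably chosen minimizer over $\mathcal K$ of $L_k$ with line $l$ omitted. It is independent of the weights on that line.

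With probability at least $1-Cn^{-3}$, all of the following hold.

- We have $\|W-J\|\le\gamma$ and $\|W\circ E\|\le C\sigma_E\sqrt{n/p}$. These are the standard bounds for $np\ge C\log^2n$; see [BvH16] and [CCFMY20, Lemma 3].
- We have $\iota(M)\le C_1\epsilon$, and the Gram matrix of each $Z_k^{(l)}$ on line $l$ is within $C_1\epsilon$ of $I$. This follows from the matrix Chernoff inequality [Tro15] and a union bound, since each summand has norm at most $3\epsilon^2/\log n$.
- The matrices $E$ and $M+(k/n)E$ have weighted energy at most $\bar a$ on every line. This follows from Bernstein's inequality and the bound on $\iota(M)$.

We also need a perturbation fact. Let $Z\in\mathcal K$, $\operatorname{rank}Z'\le r$ and $\|Z-Z'\|_F^2\le64\bar a$. Then $Z'$ has rank $r$, and $\|P_{V'}^\perp V\|_F\le\|Z-Z'\|_F/\sigma_r(Z)$, with the same bound on the left side. Thus the singular vector matrices agree, up to rotation, within $C\sqrt{\bar a}/\sigma_r$ in Frobenius norm. Since $w_{ij}\le1/p$, we obtain:

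**(P)** If one of $Z,Z'$ has a line Gram matrix within $\theta\le\frac12$ of $I$, the other has its Gram matrix on that line within $\theta+C_2\epsilon$ of $I$.

### B.2 The induction

We prove that each $L_k$ has a global minimizer $Z$ with

$$
\iota(Z)\le(C_1+C_2)\epsilon,\qquad\|Z-M\|_F\le C\sigma_E\sqrt{rn/p}\le\sigma_r/100. \tag{B.2}
$$

For $k=0$, take $Z=M$. The argument passes through the weaker bounds

$$
\iota(Z)\le(C_1+2C_2)\epsilon,\qquad\|Z-M\|_F\le\sigma_r/50. \tag{B.3}
$$

*Step 1: a minimizer of $L_k$ satisfying (B.3) passes the test.* Such a $Z$ has rank $r$ and is stationary. Its weighted line energies are therefore at most $\bar a$. Since $\iota(Z)\le\frac14$, we get $Z\in\mathcal K$. By Lemma 4.1, its residual satisfies

$$
\|R\|\le\|W\circ E\|+\|M-Z\|+6\gamma\bar a/\sigma_r\le\sigma_r(Z)/8 .
$$

Lemma 4.3 shows that $Z$ is $\frac12$-stable. By (B.1), we have $\chi=1$ and $a_*>8\bar a$, and the extra condition of Theorem 2.2 holds. For $\operatorname{rank}Z'\le r$, Theorem 2.1 now gives

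$$
L_k(Z')\le L_k(Z)+8\bar a\quad\Longrightarrow\quad\|Z'-Z\|_F^2\le64\bar a. \tag{B.4}
$$

*Step 2: such a minimizer satisfies (B.2).* Line $l$ contributes at most $2\cdot\frac32\cdot2\bar a+2\bar a=8\bar a$ to $L_k(Z_k^{(l)})$. The other lines contribute at most $L_k(Z)$, because $Z\in\mathcal K$. Applying (B.4) and (P) for every $l$ gives the first bound in (B.2).

For the second bound, apply Lemma 3.3 to the data $M$ at the point $M$. This is allowed by Step 1 with $k=0$. Together with $L_k(Z)\le L_k(M)$, it gives

$$
\tfrac14\|Z-M\|_F^2\le\|Z-M\|_w^2\le2\sqrt{2r}\,\|W\circ E\|\,\|Z-M\|_F .
$$

*Step 3: from $k$ to $k+1$.* Let $Z$ minimize $L_k$ and satisfy (B.2). The functions $\sqrt{L_k}$ and $\sqrt{L_{k+1}}$ differ by at most $\|E\|_w/n$. Also, $L_k(Z)\le\|E\|_w^2\le n\bar a$. Hence any $Z'$ with $L_{k+1}(Z')\le L_{k+1}(Z)$ satisfies $L_k(Z')\le L_k(Z)+8\bar a$.

By (B.4), this sublevel set of rank-at-most-$r$ matrices is compact. So $L_{k+1}$ has a global minimizer within Frobenius distance $8\sqrt{\bar a}$ of $Z$. By (P) it satisfies (B.3), and by Step 2 it satisfies (B.2).

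Taking $k=n$ and applying Step 1 proves the theorem. ∎
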